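\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Lg}{L_{\mathrm{gen}}}
\newcommand{\Lt}{L_{\mathrm{tree}}}

\begin{document}
\title{Scalar Demand Response Bids under Renewable Uncertainty: Exact Efficiency and Tight Loss Bounds for Pure Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-stage electricity market in which each load serving entity (LSE) bids one number, its cost of demand response. The operator clears day-ahead energy at nodal prices using the forecast distributions of net demand. Generators are nonstrategic, and LSEs cover real-time shortfalls at exogenous costs. Suppose $n\geq2$ LSEs are supplied over one line at constant marginal cost. We show that an efficient pure Nash equilibrium exists for all line limits and all costs if and only if $n=2$ and both net demands, when positive, are Rayleigh with a common scale. For $n\geq3$, regular forecasts and a given limit below total peak net demand, we identify the only forecasts that work. On DC networks with regular forecasts, we bound the loss of every pure equilibrium in which no LSE buys its full peak. The loss is measured against the gross benefit of the efficient dispatch and depends on an index $r$, the ratio of an LSE's size to its local rivals' forecast uncertainty. For finite $r$ the worst case is exactly $(\sqrt{1+r}-1)/(\sqrt{1+r}+1)$. On trees with log-concave survival functions it is a smaller explicit function, which never exceeds $1/e$.
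\end{abstract}

\section{Introduction}

A utility that owns renewable generation buys day-ahead energy before it knows how much it will need. If its purchase falls short, it pays customers to reduce their load or, at worst, disconnects them. An independent system operator (ISO) that clears the market by stochastic programming can weigh these costs against the cost of generation. It can forecast renewable output itself, but it must ask each load serving entity (LSE) what demand response costs.

Dahlin and Jain \cite{DJ} found that the form of this request matters. In their two-stage dispatch game, if LSEs bid values for energy, an efficient Nash equilibrium exists whenever no bus has a lone generator or a lone LSE. If LSEs instead bid their marginal demand response costs, their Example 1 shows that one of two colocated LSEs can gain by underbidding. That example has no uncertainty.

In this paper, we ask what happens to demand response bids when the uncertainty is put back. If an LSE with random net demand $d$ reports a shortfall cost $\beta$, the ISO values its $y$th unit of day-ahead energy at $\beta\,\mathbb P(d>y)$. The bidder sets the height of its demand curve and the forecast sets the shape. Each forecast thus defines a different auction. Which of these auctions are efficient, and how much can the others lose? We take generators to be nonstrategic, as in that example. We also assume that one bid covers all scenarios, and that any real-time energy is sold locally at a fixed tariff.

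Our first result concerns $n\geq2$ LSEs supplied over one line at constant marginal cost. An efficient equilibrium exists for all line limits and costs exactly when $n=2$ and the survival functions of net demand are multiples of the same function $e^{-y^2/2\sigma^2}$. The necessity proof needs no smoothness and allows any tie-breaking, so it covers finite scenario models. With three or more LSEs, regular forecasts and a given limit below total peak net demand, exactly one family works. Its members are beta distributions with a common peak, and the line must carry exactly $n-1$ peaks.

Our second result is a quantitative counterpart of the monopoly-free condition. For regular forecasts, we determine the worst-case loss of pure equilibria in which no LSE buys its full peak, in terms of the forecast uncertainty of colocated rivals. We do so for general DC networks, and for trees when survival functions are log-concave. Both guarantees weaken as the rivals' forecasts become sharper. We prove existence of equilibria only in the single-line setting, under conditions on the forecast.

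\textbf{Related work.} \emph{Price bids in dispatch:} The closest work is \cite{DJ}. Congestion-free and monopoly-free conditions for strategic generators appear in \cite{TJ}, and the latter also in \cite{CC}. These conditions do not involve the distribution of demand. The strategic loads in \cite{YGM} choose how to divide their demand between two settlements.

\emph{Scalar bids:} Johari and Tsitsiklis \cite{JT04} proved that Kelly's proportional allocation loses at most a quarter of the optimal welfare. They also showed that this is best possible in a class of smooth single-price mechanisms \cite{JT09}. That barrier concerns arbitrary concave valuations and numbers of bidders, whereas here the valuations and the bid curves come from the same forecast. Full efficiency can be obtained by giving up the single price \cite{MB,YH}. For scalar supply functions on DC networks, \cite{LB} bounds the loss through market shares and residual supply indices. We know of no earlier characterization of the forecasts under which nodal pricing is efficient.

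\emph{Uniform price auctions:} The principle that inefficiency comes from unequal bid shading is developed in \cite{ACPRW}, and it underlies Lemma \ref{lem:nec}. Markakis and Telelis \cite{MT} proved that undominated pure equilibria of the multi-unit uniform price auction with submodular bidders lose at most a fraction $1/e$, and that this is tight. Our tree bound has that constant as its limit, and its proof uses the same idea that rivals' bids must deter larger purchases. What is new is the exact dependence on forecast uncertainty and the treatment of networks. The idea of reducing concave valuations to linear ones is taken from \cite{JT04}.

\section{Electricity Market Model}

The network is connected, follows the DC power flow model and has finite line limits. Each generator has a finite capacity and a convex, nondecreasing, differentiable cost that vanishes at zero. A day-ahead \emph{schedule} $\xi=(g,y)$ lists generator outputs $g\geq0$ and LSE purchases $y\geq0$. The feasible schedules form a compact polytope $\mathcal X$ containing $0$. Total generation cost is $\Gamma(g)$.

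LSE $k$ has random net demand $d_k$, its load less its renewable output. Its \emph{forecast} is the survival function
\[
S_k(y)=\mathbb P(d_k>y),\qquad y\geq0,
\]
which is common knowledge. Let $s_k(y)=\int_0^yS_k$, and let $\bar d_k=\sup\{y:S_k(y)>0\}\leq\infty$ be its \emph{peak}. Correlations between LSEs play no role. At a point of $(0,\bar d_k)$ where $S_k$ is differentiable, define the hazard rate and its reciprocal,
\[
\eta_k=-S_k'/S_k\in[0,\infty),\qquad m_k=1/\eta_k\in(0,\infty].
\]
The quantity $m_k$ has units of energy and measures the local spread of the forecast. We call $S_k$ \emph{regular} if it is continuous on $[0,\infty)$ and has a continuous, strictly negative derivative on $(0,\bar d_k)$.

In the second stage, LSE $k$ covers its shortfall $(d_k-y_k)^+$ by the cheapest mix of demand response, blackouts and, if available, local energy at a fixed tariff. A shortfall $x$ then costs $h_k(x)$. Surplus energy is discarded for free. The benefit of a day-ahead purchase $y$ is
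\[
U_k(y)=\mathbb E\,h_k(d_k^+)-\mathbb E\,h_k((d_k-y)^+).
\]
The following is in force throughout.

\begin{assumption}
For each $k$, $S_k(0)>0$, and $h_k$ is convex and strictly increasing on $\mathbb R_+$ with $h_k(0)=0$. The variables $d_k^+$, $h_k(d_k^+)$ and $h_k'(d_k^+)$ have finite means, where $h_k'$ is the right derivative.
\end{assumption}

\begin{lemma}\label{lem:val}
Write $h_k(x)=\int(x-u)^+\nu_k(du)$ for a measure $\nu_k$ on $[0,\infty)$. Then $U_k(y)=\int_0^yv_k$, where
\[
v_k(y)=\int S_k(y+u)\,\nu_k(du).
\]
The function $v_k$ is finite, nonincreasing, positive on $[0,\bar d_k)$ and zero beyond. It is continuous if $S_k$ is. If $S_k$ is log-concave, then $v_k/S_k$ is nonincreasing on $[0,\bar d_k)$.
\end{lemma}
\begin{IEEEproof}
Integrate $\mathbb E[(d_k-u)^+-(d_k-y-u)^+]=\int_0^yS_k(z+u)\,dz$ against $\nu_k$. We have $v_k(0)\leq\mathbb E\,h_k'(d_k^+)$, so continuity follows by dominated convergence. Positivity holds because $\nu_k([0,u])>0$ for all $u>0$. Log-concavity makes $S_k(y+u)/S_k(y)$ nonincreasing in $y$.
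\end{IEEEproof}

A schedule is \emph{efficient} if it solves the social planner's problem
\[
(\text{SPP})\qquad \max_{(g,y)\in\mathcal X}\ \SW(g,y):=\sum_kU_k(y_k)-\Gamma(g).
\]

\section{Economic Dispatch Game with Demand Response Bids}

\subsection{Dispatch and Prices}

Each LSE reports a linear shortfall cost with slope $\beta_k\geq0$. By Lemma \ref{lem:val}, the planner's problem with the reported costs is
\[
(\text{DED})\qquad \max_{(g,y)\in\mathcal X}\ \sum_k\beta_ks_k(y_k)-\Gamma(g).
\]
The ISO selects a solution and associated nodal prices. Let $\lambda_k$ be the price at the bus of LSE $k$. By the KKT conditions, the schedule maximizes $\sum_k\lambda_ky_k-\Gamma(g)$ over $\mathcal X$, and
\begin{equation}\label{eq:kkt}
\beta_kS_k(y_k)\leq\lambda_k,\qquad \lambda_k\leq\beta_kS_k(y_k-)\quad\text{if }y_k>0.
\end{equation}
We call LSE $k$ \emph{served} if $y_k>0$. Its payoff is $U_k(y_k)-\lambda_ky_k$.

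\begin{definition}
Fix a rule that selects a schedule and prices for each bid profile. A \emph{Nash equilibrium} is a profile at which no LSE can raise its payoff by changing its own bid. It is \emph{efficient} if its schedule solves (SPP).
\end{definition}

The selection rule may depend on the true costs. All of our theorems, positive and negative, hold for every such rule.

\subsection{Load Pockets}

A \emph{load pocket} has two buses joined by a line of limit $C>0$. One holds a generator with ample capacity and constant marginal cost $c\geq0$. The other holds $n\geq2$ LSEs, which face a common price $\lambda$. If anyone is served then $\lambda\geq c$, and if $\lambda>c$ then $\sum_ky_k=C$.

\begin{proposition}\label{prop:exist}
In a load pocket with $c>0$, suppose every $S_k$ is regular, convex and log-concave. Then a Nash equilibrium exists, and $y_k<\bar d_k$ for all $k$ at every equilibrium.
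\end{proposition}
\begin{IEEEproof}
At a price $p>0$, LSE $j$ is assigned $\delta_j(p)=S_j^{-1}(p/\beta_j)<\bar d_j$ if $p<\beta_jS_j(0)$, and $\delta_j(p)=0$ otherwise. This function is convex in $p$, strictly decreasing where positive, and continuous in $(\beta_j,p)$. The price may be taken to be $\min\{p\geq c:\sum_j\delta_j(p)\leq C\}$. Hence payoffs are continuous in the bids.

Fix the bids other than $\beta_k$. The function
\[
P(z)=\min\Big\{p\geq c:z+\sum_{j\neq k}\delta_j(p)\leq C\Big\}
\]
is convex and nondecreasing on $[0,C]$, so $U_k(z)-zP(z)$ is concave. As $\beta_k$ rises, the purchase $z$ rises continuously and is priced at $P(z)$. Once $z=C$, only the price rises. The payoff is therefore quasiconcave in $\beta_k$.

At the bid $H_k=v_k(0)/S_k(0)$, the price is at least $H_kS_k(z)\geq v_k(z)$, so higher bids do no better. A game with compact convex strategy sets and continuous payoffs, each quasiconcave in the player's own strategy, has a pure equilibrium \cite{Deb}. Apply this on $\prod_k[0,H_k]$.
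\end{IEEEproof}

The proposition covers net demands that, when positive, are exponential, half-normal, or uniform on $[0,\bar d_k]$.

\begin{remark}
Example 1 of \cite{DJ} rules out one bid profile, but that instance has another efficient equilibrium. Let both LSEs bid $520$, with ties broken efficiently. Either LSE can absorb the whole import, so a deviator cannot buy below $520$, and the efficient purchases are optimal at that price. A proof of nonexistence must therefore consider all profiles.
\end{remark}

\section{Forecasts and Efficient Nash Equilibria}

This section concerns load pockets.

\begin{definition}
The forecasts $(S_1,\dots,S_n)$ are \emph{efficient at $C$} if, for every $c\geq0$ and all costs $h_k$, the load pocket with limit $C$ has an efficient Nash equilibrium under some selection rule.
\end{definition}

\subsection{A Necessary Condition}

Call $y_k$ a \emph{smooth point} of $S_k$ if $0<y_k<\bar d_k$ and $S_k$ is differentiable there. Since $S_k$ is monotone, almost every point of $(0,\bar d_k)$ is smooth.

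\begin{lemma}\label{lem:nec}
Let $y_1,\dots,y_n$ be smooth points, and put $M_k=\sum_{j\neq k}m_j(y_j)\in(0,\infty]$. If the forecasts are efficient at $C=\sum_ky_k$, then there is $\lambda\in(0,1]$ such that
\begin{equation}\label{eq:equal}
\lambda\,(1+y_k/M_k)=1\qquad\text{for all }k.
\end{equation}
Moreover, suppose $0<t<1$, $0<n\epsilon<y_1$, and $S_j(y_j+\epsilon)<tS_j(y_j)$ for all $j\neq1$. Then
\begin{equation}\label{eq:drop}
\lambda\Big(1-t\,\frac{S_1(y_1-n\epsilon)}{S_1(y_1)}\Big)(y_1-n\epsilon)\leq n\epsilon\Big(\frac1t-\lambda\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $c=0$ and write $\hat S_j=S_j/S_j(y_j)$. For $t>0$, $t\neq1$, a \emph{$t$-outcome for $k$} is a solution $z$ of (DED), with its price $p$, when $k$ bids $t/S_k(y_k)$ and each rival $j$ bids $1/S_j(y_j)$. We first record three properties of these outcomes.

\emph{(a) The price $p$ lies between $1$ and $t$, and $z_k-y_k$ is nonzero with the sign of $t-1$.} By (\ref{eq:kkt}), a lower price would give every LSE $j$ more than $y_j$, and a higher price would give every LSE less. The first overloads the line and the second leaves it slack at a positive price. If $t<1$ and $z_k\geq y_k$, then $p\leq t$, so all rivals receive more, which is infeasible. The case $t>1$ is symmetric.

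\emph{(b) We have $\int_{y_k}^{z_k}\hat S_k\geq(z_k-y_k)/t$.} Indeed, (\ref{eq:kkt}) and (a) place $\hat S_k$ between $1$ and $1/t$ on the open interval with endpoints $y_k$ and $z_k$.

\emph{(c) As $t\to1$, $(p-1)/(z_k-y_k)\to1/M_k$.} For a rival $j$ and a fixed $a>0$,
\[
\hat S_j\big(y_j-a(p-1)\big)=1+a\,\eta_j(y_j)(p-1)+o(p-1).
\]
Comparing this with (\ref{eq:kkt}), for $a$ below and above $m_j(y_j)$, gives $(y_j-z_j)/(p-1)\to m_j(y_j)$ along outcomes with $p\neq1$. Now sum over rivals and use $\sum_jz_j=C$. If an outcome has $p=1$, some rival has moved at an unchanged price. Its forecast is then flat on one side of $y_j$, so $M_k=\infty$ and the ratio equals $1/M_k=0$.

Next, choose $\nu_k$ proportional to a unit mass at $0$ plus the density $\gamma e^{-u}$, where $\gamma>0$, and scale it so that $v_k(y_k)=1$. These costs are strictly convex and differentiable. Each $v_k$ is strictly decreasing on $[0,\bar d_k)$ and continuous at $y_k$, so $y$ is the only efficient allocation. As $\gamma\to0$, $U_k(z)\to\int_0^z\hat S_k$ uniformly on $[0,C]$.

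Let $\lambda_\gamma$ be the price at an efficient equilibrium. By (\ref{eq:kkt}), the bids are $\lambda_\gamma/S_k(y_k)$. If $\lambda_\gamma=0$, an arbitrarily small positive bid would win at least $\min\{C,\bar d_k\}>y_k$ almost for free. Thus $\lambda_\gamma>0$. A zero bid pays nothing, so $\lambda_\gamma y_1\leq U_1(y_1)$. Hence $\lambda_\gamma$ tends to some $\lambda\geq0$ along a sequence $\gamma\to0$.

If $k$ multiplies its equilibrium bid by $t$, the result is a $t$-outcome with the price multiplied by $\lambda_\gamma$. This deviation is unprofitable, and the $t$-outcomes form a compact set. Passing to the limit and using (b), we obtain for every $k$ and $t$ a $t$-outcome with
\begin{equation}\label{eq:limit}
(z_k-y_k)/t\leq\lambda(pz_k-y_k)=\lambda p(z_k-y_k)+\lambda(p-1)y_k.
\end{equation}
Divide by $z_k-y_k$ and let $t\to1$ from each side. By (a) and (c), this gives (\ref{eq:equal}), and so $\lambda\in(0,1]$.

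For $k=1$ and $t<1$, (\ref{eq:limit}) can be written as
\[
\lambda(1-p)z_1\leq(y_1-z_1)(1/t-\lambda).
\]
Under the additional hypothesis, $p\geq t$ forces $z_j\leq y_j+\epsilon$ for every rival. Hence $z_1>y_1-n\epsilon$ and $p\leq\min\{1,t\hat S_1(y_1-n\epsilon)\}$, which gives (\ref{eq:drop}).
\end{IEEEproof}

\subsection{Efficiency at Every Line Limit}

\begin{theorem}\label{thm:ray}
The forecasts of $n\geq2$ LSEs in a load pocket are efficient at every $C>0$ if and only if $n=2$ and
\begin{equation}\label{eq:ray}
S_k(y)=a_ke^{-y^2/2\sigma^2},\qquad k=1,2,
\end{equation}
for some $\sigma>0$ and $a_1,a_2\in(0,1]$. In that case an efficient equilibrium exists under every selection rule, and if $c=0$ then every Nash equilibrium is efficient.
\end{theorem}
\begin{IEEEproof}
\emph{Necessity.} Fix a smooth point $y_1$. Setting $t=1-K\epsilon$ in (\ref{eq:drop}) and dividing by $\epsilon$ gives
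\begin{equation}\label{eq:K}
\lambda\big(K-n\eta_1(y_1)-o(1)\big)(y_1-n\epsilon)\leq n\,(1/t-\lambda).
\end{equation}
Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $K$ and in the other points $y_j$. We also use the following observation. If
\begin{equation}\label{eq:slow}
S_j(y+\epsilon)\geq(1-K\epsilon)S_j(y)
\end{equation}
holds at all smooth points below some $b\leq\infty$, then it holds on $[0,b)$. This follows from right continuity when $y<\bar d_j$, and is trivial otherwise.

\emph{Step 1: hazard rates are positive at all smooth points.} Suppose $\eta_1(y_1)=0$. Then $M_2=\infty$, so $\lambda=1$ for every choice of the other smooth points. Choose $b$ with $S_j(b)<S_j(0)/2$ for all $j$, and let $K=1/(4b)$ and $\epsilon\leq b$. If (\ref{eq:slow}) held at all smooth points of $S_j$, then iterating it $\lceil b/\epsilon\rceil$ times from $0$ would give $S_j(b)\geq(1-2Kb)S_j(0)=S_j(0)/2$. So each rival has a smooth point $y_j$ at which (\ref{eq:slow}) fails, and (\ref{eq:K}) applies. As $\epsilon\to0$, its left side tends to $Ky_1>0$ and its right side to $0$, a contradiction. The same argument applies to every LSE.

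\emph{Step 2: $n=2$.} All $M_k$ are now finite, and (\ref{eq:equal}) makes them proportional to the $y_k$. If $n\geq3$, then $M_1\leq M_2+M_3$, and so $y_1\leq y_2+y_3$. This fails when $y_2$ and $y_3$ are small.

\emph{Step 3: the shape of the forecasts.} For $n=2$, (\ref{eq:equal}) says that $\eta_1(y_1)/y_1=\eta_2(y_2)/y_2$ for all pairs of smooth points. Both sides therefore equal a constant $1/\sigma^2$.

It remains to exclude jumps and singular parts. Fix $y_1$ and $b<\infty$. For smooth $y_2<b$ we have $\lambda\geq(1+y_1b/\sigma^2)^{-1}$. If $K$ is large enough and $\epsilon\leq K^{-2}$, the left side of (\ref{eq:K}) exceeds $4$ and the right side does not. So (\ref{eq:slow}) holds for $j=2$ on $[0,b)$, for all such $\epsilon$. Thus $S_2$ is positive and Lipschitz on $[0,b)$. Integrating $\eta_2(y)=y/\sigma^2$ gives (\ref{eq:ray}) for $k=2$. The case $k=1$ is symmetric.

\emph{Sufficiency.} Choose units with $\sigma=1$, and let $y^*$ be efficient. There is $\lambda^*\geq c$ such that $v_k(y_k^*)\leq\lambda^*$, with equality if $y_k^*>0$, and such that the line is full if $\lambda^*>c$. By Lemma \ref{lem:val}, $\lambda^*>0$. With $\kappa=y_1^*y_2^*$, set
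\begin{equation}\label{eq:bids}
\lambda=\max\Big\{c,\frac{\lambda^*}{1+\kappa}\Big\},\qquad \beta_k=\frac{\lambda}{S_k(y_k^*)}.
\end{equation}
Then $y^*$ is the only allocation solving (DED), and served LSEs pay $\lambda$.

If LSE 1 deviates and receives $z>0$, it pays at least $c$. By (\ref{eq:kkt}), it also pays at least $R(z):=\beta_2S_2(C-z)$. Let $f(z)=U_1(z)-zR(z)$. Then
\[
\frac{f'(z)}{S_1(z)}=\frac{v_1(z)}{S_1(z)}-\frac{\beta_2a_2}{a_1}\,e^{Cz-C^2/2}\big(1+z(C-z)\big).
\]
The subtracted term has logarithmic derivative $C+(C-2z)/(1+z(C-z))\geq0$ on $[0,C]$. By Lemma \ref{lem:val}, $f'/S_1$ is therefore nonincreasing. When the line is full at $y^*$, we have $R(y_1^*)=\lambda$ and $f'(y_1^*)=v_1(y_1^*)-\lambda(1+\kappa)$. There are three cases.
\begin{enumerate}
\item If $\lambda^*=c$, then $\lambda=c$ and $y_1^*$ maximizes $U_1(z)-cz$.
\item If $\lambda>c$, then $f'(y_1^*)=v_1(y_1^*)-\lambda^*$, so $y_1^*$ maximizes $f$.
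\item If $\lambda^*>c=\lambda$, then $f'(y_1^*)\leq0$, which rules out larger purchases. Smaller purchases do no better, because $v_1>c$ on $[0,y_1^*)$.
\end{enumerate}
So LSE 1 has no profitable deviation, and by symmetry neither has LSE 2.

Finally, let $c=0$ and consider any equilibrium. If exactly one bid is positive, its owner gains by halving it. If both are zero, an LSE with less than $C$ gains by a small positive bid. So both bids are positive and the line is full. LSE 1 can then obtain any $z\in[0,C]$ at price $R(z)$, so $y_1$ maximizes $f$, and likewise for LSE 2. If both are served, this gives $v_1(y_1)=\lambda(1+y_1y_2)=v_2(y_2)$. If, say, $y=(C,0)$, it gives $\lambda=R(C)$ and $v_1(C)\geq\lambda\geq v_2(0)$. In both cases $y$ is efficient.
\end{IEEEproof}

In particular, for every finite scenario forecast and every $n\geq2$, some line limit and some strictly convex shortfall costs admit no efficient equilibrium.

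\subsection{Efficiency at a Given Line Limit}

\begin{theorem}\label{thm:beta}
Let $n\geq3$, let the forecasts be regular, and let $0<C<\sum_k\bar d_k$. Put $D=C/(n-1)$. The forecasts are efficient at $C$ if and only if
\[
S_k(y)=a_k\big((1-y/D)^+\big)^{\alpha}\qquad\text{for all }k,
\]
for a common $\alpha>0$ and some $a_k\in(0,1]$. These forecasts are also efficient at $C$ when $n=2$.
\end{theorem}
\begin{IEEEproof}
The set $\mathcal Y=\{y:0<y_k<\bar d_k,\ \sum_ky_k=C\}$ is nonempty, convex and relatively open. On $\mathcal Y$, (\ref{eq:equal}) gives $M_k=\tau(y)y_k$ for some $\tau(y)>0$. Summing over $k$ gives $\sum_jm_j(y_j)=\tau(y)D$, and hence
\[
m_k(y_k)=\tau(y)(D-y_k)\qquad\text{for all }k.
\]
Thus $y_k<D$, and any single coordinate determines $\tau$. A transfer between two LSEs leaves a third coordinate fixed. So $\tau$ is locally constant, and equals a constant $1/\alpha$ on $\mathcal Y$.

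On $\mathcal Y$, the coordinate $y_k$ ranges over the open interval with endpoints $(C-\sum_{j\neq k}\bar d_j)^+$ and $\min\{\bar d_k,C\}$. Since $y_k<D<C$, we get $\bar d_k\leq D$. On this interval $S_k$ is a positive multiple of $(D-y)^\alpha$. Continuity and $S_k(\bar d_k)=0$ force $\bar d_k=D$. This holds for all $k$, so the interval is $(0,D)$.

Conversely, take these forecasts and any $n\geq2$. Define $y^*$ and $\lambda^*$ as before. Since $C<nD$, we have $\lambda^*>0$, and so $y_k^*<D$ for all $k$. Use the bids (\ref{eq:bids}) with $\kappa=\alpha$. If $\lambda^*=c$, case 1 above applies. Otherwise the line is full, and
\[
\sum_{j\neq k}(D-y_j^*)=y_k^*>0.
\]
At price $p$, rival $j$ receives at least $D-(D-y_j^*)(p/\lambda)^{1/\alpha}$. So LSE $k$ receives at most $y_k^*(p/\lambda)^{1/\alpha}$, and a purchase $z$ is priced at no less than $R(z):=\lambda(z/y_k^*)^\alpha$. The function $f(z)=U_k(z)-zR(z)$ is concave, with $f'(y_k^*)=\lambda^*-\lambda(1+\alpha)$. Cases 2 and 3 above complete the proof.
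\end{IEEEproof}

\begin{remark}
The converse uses the true valuations only through their concavity, their differentiability, and the conditions $\lambda^*>0$ and $y_k^*<D$. Consider two LSEs with any regular forecasts and $C<\bar d_1+\bar d_2$. If the ISO clears as though both net demands were uniform on $[0,C]$, then an efficient equilibrium exists whenever the efficient allocation gives neither LSE the whole line.
\end{remark}

\section{Efficiency Loss in Networks}

We return to general networks and generator costs. In this section the forecasts are regular. We fix a Nash equilibrium with schedule $\xi=(g,y)$ that is \emph{unsaturated}, meaning that $y_k<\bar d_k$ for all $k$. This is automatic if all LSEs face positive prices, or if their peaks exceed what the network can deliver.

Let $\xi^*=(g^*,y^*)$ be efficient, and let $V^*=\sum_kU_k(y_k^*)$ be its gross benefit. When generation is costless, $V^*$ is the optimal welfare.

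\begin{definition}
Let $M_k$ be the sum of $m_j(y_j)$ over the served LSEs $j\neq k$ at the bus of $k$. The \emph{index} of the equilibrium is $r=\max_ky_k^*/M_k$, with $r=\infty$ if some $M_k=0$.
\end{definition}

Thus $r$ is finite exactly when every bus with an LSE has at least two served LSEs. Suppose each such bus has $\ell+1$ served LSEs, hazard rates are at most $1/\sigma$, and efficient purchases are at most $\bar y$. Then $r\leq\bar y/(\ell\sigma)$.

\subsection{Equilibrium Conditions}

Define the reported cost to the rest of the system of delivering $z$ to LSE $k$:
\[
\Phi_k(z)=\min\Big\{\Gamma(g')-\sum_{j\neq k}\beta_js_j(y_j'):\ (g',y')\in\mathcal X,\ y_k'=z\Big\}.
\]
This function is convex and continuous on its domain $[0,\bar z_k]$. Let $\Phi_k'$ be its right derivative. If $k$ bids $\beta$, its purchase maximizes $\beta s_k-\Phi_k$, and its price is a subgradient of $\Phi_k$ at that purchase.

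\begin{lemma}\label{lem:eq}
For each LSE $k$:
\begin{enumerate}
\item[(a)] $z\Phi_k'(z)\geq\lambda_ky_k+U_k(z)-U_k(y_k)$ for $y_k<z<\min\{\bar z_k,\bar d_k\}$;
\item[(b)] if $y_k>0$, then $\lambda_k\leq v_k(y_k)$;
\item[(c)] if $M_k>0$, then $v_k(y_k)\leq\lambda_k(1+y_k/M_k)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Put $p=\Phi_k'(z)\geq\lambda_k\geq0$. If $p>0$, the bid $p/S_k(z)$ wins exactly $z$, because $s_k$ is strictly concave near $z$. By (\ref{eq:kkt}) the price is $p$. If $p=0$, any bid $\beta>0$ wins at least $z$ at a price of at most $\beta$. In both cases the equilibrium payoff is at least $U_k(z)-zp$.

(b) Suppose $\lambda_k>v_k(y_k)$. Then $\beta_k>0$, and $y_k$ is the only maximizer of $\beta_ks_k-\Phi_k$. A slightly lower bid therefore wins some $z\leq y_k$ close to $y_k$. If $z=y_k$, the price falls by (\ref{eq:kkt}). If $z<y_k$, the price is at most $\lambda_k$, and the units given up are worth less than $\lambda_k$. Either way the deviation is profitable, a contradiction.

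(c) For small $\Delta>0$, transfer $\Delta m_j(y_j)/M_k$ to $k$ from each served rival $j$ at its bus. This is feasible. Since $\beta_jS_j(y_j)=\lambda_k$, a second order expansion of each $s_j$ gives
\[
\Phi_k(y_k+\Delta)-\Phi_k(y_k)\leq\lambda_k\Delta+\frac{\lambda_k\Delta^2}{2M_k}+o(\Delta^2).
\]
If $y_k>0$, integrating (a) shows that the left side is at least
\[
\lambda_k\Delta+\frac{(v_k(y_k)-\lambda_k)\Delta^2}{2y_k}+o(\Delta^2).
\]
If $y_k=0$, it shows that the left side is at least $v_k(0)\Delta+o(\Delta)$. In both cases (c) follows.
\end{IEEEproof}

\subsection{Loss Bounds}

Define
\[
\Lg(r)=\max_{0\leq x\leq1}\frac{rx(1-x)}{1+rx}=\frac{\sqrt{1+r}-1}{\sqrt{1+r}+1},\qquad
\Lt(r)=\max_{0<x\leq1}\frac{rx^2\ln(1/x)}{1+rx}.
\]
The first maximum is attained where $1+rx=\sqrt{1+r}$. Both functions increase with $r$. As $r\to0$ they are asymptotic to $r/4$ and $r/(2e)$, and as $r\to\infty$ they tend to $1$ and $1/e$. We set $\Lt(\infty)=1/e$.

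\begin{theorem}\label{thm:loss}
Let the forecasts be regular, and let $\xi$ be the schedule of an unsaturated Nash equilibrium with index $r$.
\begin{enumerate}
\item[(i)] On any network, if $r<\infty$, then $\SW(\xi^*)-\SW(\xi)\leq\Lg(r)\,V^*$.
\item[(ii)] If the network is a tree and every $S_k$ is log-concave, then $\SW(\xi^*)-\SW(\xi)\leq\Lt(r)\,V^*$. This includes $r=\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $I=\{k:y_k^*>y_k\}$. Put $\rho_k=y_k/(y_k+M_k)$, with $\rho_k=1$ if $M_k=0$. By Lemma \ref{lem:eq}(c) and $\lambda_k\geq0$, we have $\lambda_k\geq(1-\rho_k)v_k(y_k)$. Hence
\begin{equation}\label{eq:rho}
v_k(z)-\lambda_k\leq\rho_kv_k(z)\qquad\text{for }z\geq y_k.
\end{equation}

(i) The KKT conditions give $\Gamma(g^*)-\Gamma(g)\geq\sum_k\lambda_k(y_k^*-y_k)$, and so
\[
\SW(\xi^*)-\SW(\xi)\leq\sum_k\int_{y_k}^{y_k^*}(v_k-\lambda_k).
\]
The terms with $k\notin I$ are nonpositive by Lemma \ref{lem:eq}(b). For $k\in I$, put $x=y_k/y_k^*$. Then $\rho_k\leq rx/(1+rx)$, and $\int_{y_k}^{y_k^*}v_k\leq(1-x)U_k(y_k^*)$ by concavity. By (\ref{eq:rho}), the $k$th term is at most $\Lg(r)U_k(y_k^*)$.

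(ii) The difference between the line flows of $\xi^*$ and $\xi$ is itself a flow. Its sources are the generators that produce more and the LSEs that buy less under $\xi^*$. Its sinks are the generators that produce less and the members of $I$. Decompose it into source-to-sink paths, possibly of length zero, that follow its direction on every line. Grouping the paths by sink gives
\[
\xi^*-\xi=\zeta^0+\sum_{k\in I}\zeta^k,
\]
where $\zeta^0$ collects the paths that end at generators. In each coordinate, the summands have the same weak sign. For $k\in I\cup\{0\}$, every quantity and line flow of $\xi+\zeta^k$ lies between its values under $\xi$ and $\xi^*$. On a tree every flow is induced by phase angles, so $\xi+\zeta^k\in\mathcal X$.

Let $F(g',y')=\Gamma(g')-\sum_{j\notin I}\beta_js_j(y_j')$. The increment $\zeta^k$ changes no purchase in $I$ other than that of $k$, and $\zeta^0$ changes none. Since $\xi$ solves (DED),
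\[
\Phi_k(y_k^*)-\Phi_k(y_k)\leq F(\xi+\zeta^k)-F(\xi),\qquad 0\leq F(\xi+\zeta^0)-F(\xi).
\]
The function $F$ is a sum of convex functions of single coordinates, so its increments over steps of the same sign are superadditive. Therefore
\[
\sum_{k\in I}\big(\Phi_k(y_k^*)-\Phi_k(y_k)\big)\leq F(\xi^*)-F(\xi).
\]
For a served LSE $j$, Lemma \ref{lem:eq}(b) gives $\beta_j\leq v_j(y_j)/S_j(y_j)$. By log-concavity, $\beta_jS_j\leq v_j$ on $[0,y_j]$. Hence
\[
F(\xi^*)-F(\xi)\leq\Gamma(g^*)-\Gamma(g)+\sum_{j\notin I}\big(U_j(y_j)-U_j(y_j^*)\big).
\]
Combining the last two displays,
\begin{equation}\label{eq:tree}
\SW(\xi^*)-\SW(\xi)\leq\sum_{k\in I}\int_{y_k}^{y_k^*}(v_k-\Phi_k').
\end{equation}

Fix $k\in I$ and $y_k<z<y_k^*$. If $z<\bar d_k$, then Lemma \ref{lem:eq}(a) and concavity give $z\Phi_k'(z)\geq\lambda_ky_k+(z-y_k)v_k(z)$. With (\ref{eq:rho}), this yields
\[
v_k(z)-\Phi_k'(z)\leq\rho_k\,\frac{y_k}{z}\,v_k(z).
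\]
The same inequality holds for $z\geq\bar d_k$, where $v_k=0\leq\Phi_k'$. If $y_k=0$, the $k$th term of (\ref{eq:tree}) is thus nonpositive.

Otherwise, write the nonincreasing function $v_k$ on $[0,y_k^*)$ as a nonnegative mixture of indicators of intervals $[0,b)$ with $b\leq y_k^*$. Such an indicator contributes $b$ to $U_k(y_k^*)$. It contributes nothing to the bound on the $k$th term if $b\leq y_k$. If $x=y_k/b<1$, it contributes
\[
\rho_ky_k\ln\frac{b}{y_k}=b\,\rho_k\,x\ln\frac1x\leq b\,\Lt(r).
\]
Here we used $\rho_k\leq rx/(1+rx)$ for finite $r$, and $\rho_k\leq1$ for $r=\infty$. So the $k$th term is at most $\Lt(r)U_k(y_k^*)$.
\end{IEEEproof}

\subsection{Tightness}

\begin{theorem}\label{thm:tight}
Let $0<r<\infty$. Neither $\Lg(r)$ nor $\Lt(r)$ can be replaced by a smaller constant valid for all equilibria of index at most $r$ in Theorem \ref{thm:loss}. This holds even with linear shortfall costs, regular log-concave forecasts and two LSEs at each load bus. For $\Lt$, a load pocket with $c=0$ suffices.
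\end{theorem}
\begin{IEEEproof}
Fix $x\in(0,1)$ and a small $\epsilon>0$. All peaks below are infinite, so the equilibria are unsaturated.

\emph{Trees.} Take a load pocket with $C=1$ and $c=0$. LSE 1 has $S_1(y)=e^{-\epsilon y}$ and cost slope $1$, so $U_1=s_1$. Put $\lambda=e^{-\epsilon x}/(1+rx)$ and $\pi=s_1(x)-\lambda x$, and define
\[
R(z)=\begin{cases}\lambda e^{r(z-x)},&z\leq x,\\ (s_1(z)-\pi)/z,&x\leq z\leq1.\end{cases}
\]
Both pieces have value $\lambda$ and slope $r\lambda$ at $x$. For $\epsilon=0$ the second piece is $1-\pi/z$, whose logarithm has positive first derivative and negative second derivative on $[x,1]$. This persists for small $\epsilon$. Hence $S_2(y)=R(1-y)/R(1)$ is regular and log-concave. Give LSE 2 this forecast and the cost slope $R(1)(1+\epsilon(1-x))$.

The bids $\beta_1=\lambda/S_1(x)$ and $\beta_2=R(1)$ clear at $(x,1-x)$ with price $\lambda$. A deviation that gives $z$ to LSE 1 earns at most $s_1(z)-zR(z)$. This equals the equilibrium payoff $\pi$ on $[x,1]$, and it is concave on $[0,x]$ with zero slope at $x$. A deviation that gives $z$ to LSE 2 earns at most $U_2(z)-z\beta_1e^{-\epsilon(1-z)}$, which is concave with zero slope at $1-x$. So the bids form an equilibrium. Since $M_1=1/r$ and $M_2=1/\epsilon$, its index is at most $r$.

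As $\epsilon\to0$, we have $V^*=\SW(\xi^*)\geq s_1(1)\to1$, whereas
\[
\SW(\xi)\to1-\frac{rx^2}{1+rx}\ln\frac1x.
\]
Optimizing over $x$ gives $\Lt(r)$.

\emph{General networks.} Take $N$ load buses and two generator buses. Join each load bus to the first generator by a line of limit $x$, and to the second by a line of limit $1-x$. All susceptances equal $1$, and generator capacities are ample.

Each load bus holds LSEs $A$ and $B$, with $S_A(y)=e^{-\epsilon y}$ and $S_B(y)=e^{-ry}$. Put
\[
y_A=x-\epsilon,\qquad y_B=\epsilon,\qquad \lambda=\frac{e^{-\epsilon y_A}}{1+ry_A}.
\]
The cost slopes are $1$ for $A$ and $\lambda(1+\epsilon^2)e^{r\epsilon}<1$ for $B$. The bids are $\lambda/S_A(y_A)$ and $\lambda/S_B(y_B)$. If the bus receives at most $x$, then by (\ref{eq:kkt}) a deviation winning $z$ earns $A$ and $B$ at most
\[
U_A(z)-z\lambda e^{r(z-y_A)}\qquad\text{and}\qquad U_B(z)-z\lambda e^{\epsilon(z-y_B)},
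\]
respectively. These functions are concave and are maximized at $y_A$ and $y_B$.

Let the first generator be costless, let the second have marginal cost $c=\lambda+1/N$, and take $N\geq1/\lambda$. Let $a_i$ and $b_i$ be the flows into bus $i$ from the two generators. Put $q_i=a_i+b_i$, and let bars denote averages over the load buses. The DC equations make $b_i-a_i$ independent of $i$. Hence every feasible schedule satisfies
\[
\bar q\leq x+\bar b,\qquad q_i+\bar q=2a_i+2\bar b\leq2(x+\bar b),\qquad \bar b\geq0.
\]
For $\theta\in\{0,1\}$, it follows that
\[
N\lambda\bar q+\theta q_i-cN\bar b\leq(N\lambda+\theta)(x+\bar b)-cN\bar b\leq(N\lambda+\theta)x.
\]
Equality holds when all $a_j=x$ and all $b_j=0$.

With $\theta=0$, this shows that the bids clear at $(y_A,y_B)$ and price $\lambda$ at every load bus. These purchases are unique by strict concavity. Now let $\Psi(q)$ be the least generation cost, net of the reported benefits at the other buses, of delivering $q$ to bus $i$. The two values of $\theta$ show that $\lambda$ and $\lambda+1$ are both subgradients of the convex function $\Psi$ at $x$. So a deviation at bus $i$ that results in $q_i>x$ faces a price of at least $\lambda+1$, and earns at most $0$. Deviations with $q_i\leq x$ were ruled out above. The bids therefore form an equilibrium.

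No bus can receive more than $1$, so the index is at most $r$ and $V^*\leq N$. It is feasible to give every $A$ a further $1-x$ from the second generator. Hence
\[
\frac{\SW(\xi^*)-\SW(\xi)}{N}\geq\int_{x-\epsilon}^{1-\epsilon}e^{-\epsilon z}\,dz-c(1-x)\ \longrightarrow\ \frac{rx(1-x)}{1+rx}
\]
as $\epsilon\to0$ and $N\to\infty$. Optimizing over $x$ gives $\Lg(r)$.
\end{IEEEproof}

The gap between the two bounds comes from loop flows. On a tree, each underserved LSE could be brought to its efficient purchase separately, and the reported costs of doing so add up to no more than the joint cost. In the meshed example, extra energy is cheap when all buses take it together and expensive when one takes it alone.

\section{Conclusions}

When LSEs bid a single demand response cost, the forecast determines how strongly each bid moves the price. In a load pocket, these effects cancel for all costs and all line limits only for two LSEs with Rayleigh forecasts of a common scale. For regular forecasts, the loss at unsaturated pure equilibria is controlled by the ratio of an LSE's size to its local rivals' uncertainty. We found the exact worst case on general networks, and on trees under log-concavity.

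Our analysis assumes nonstrategic generators, one bid for all scenarios, and exogenous real-time costs. We have not shown that pure equilibria exist beyond the load pockets of Proposition \ref{prop:exist} and Theorems \ref{thm:ray} and \ref{thm:beta}, apart from the examples of Theorem \ref{thm:tight}. Mixed equilibria and a real-time market with endogenous prices remain open.

\end{document}
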